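# Risk Estimation without Differentiability: Dimension-Free Accuracy and the Optimal Worst-Case Rate for Sparse Sequences

Claude

*Autonomous unpublished manuscript*

For Gaussian data with known variance, the Stein unbiased risk estimate (SURE) requires an almost differentiable estimator, and its extension to thresholding rules with jumps contains a term that depends on the unknown mean. We show that a statistic can take the place of Stein's divergence with no smoothness at all. Let $r\ge1$ be such that $r^2$ bounds the fourth moment of the error of a measurable estimator, and that of some pilot estimator at twice the noise variance. The statistic then estimates the realized degrees of freedom with mean squared error at most $28r^{7/4}$, whatever the dimension, and $r$ may vary with the unknown mean. On a parameter set where $r$ is constant and the pilot satisfies a tail bound, the same order of accuracy can be had with a bias for the risk of order at most $\exp(-r^{1/10}/5)$.

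In $s$-sparse regression with $P$ covariates, put $\rho=s\log(eP/s)$. For any design and any estimator whose error has fourth moment $O(\rho^2)$, the mean squared error is $O(\rho^{7/4})$. In the sequence model, with $\rho$ above a universal constant, we prove that this is the exact worst-case rate over such estimators. The statistics come from a minimax argument, and no efficient algorithm is claimed.

Keywords: degrees of freedom, loss estimation, minimax rate, model selection, posterior covariance, sparsity, Stein unbiased risk estimate, threshold.

## 1 Introduction

### 1.1 Background

We observe

$$Y=\mu+Z,\qquad Z\sim \mathrm N(0,I_N),\tag{1}$$

and wish to assess an estimator $\hat\mu=\hat\mu(Y)$ from the data that produced it. The canonical model has $\mu=\alpha$ for a sparse sequence $\alpha$, and linear regression has $\mu=X\alpha$ for an $N\times P$ matrix $X$. Write

$$L=\|\hat\mu-\mu\|^2,\qquad \Delta=Z^{\rm T}(\hat\mu-\mu).$$

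The risk is $\mathrm E_\mu L$ and the degrees of freedom are $\mathrm E_\mu\Delta$ (Efron 2004). We call $\Delta$ the realized degrees of freedom. Any statistic $T=T(Y)$ defines a risk estimate

$$\mathrm{SURE}_T=\|Y-\hat\mu\|^2+2T-N=L+2(T-\Delta)+(\|Z\|^2-N).\tag{2}$$

The last term has mean zero and is the same for all estimators, so it cancels when estimators are compared. The problem is therefore to estimate $\Delta$. Stein (1981) showed that $T=\operatorname{div}\hat\mu$ has the right mean when $\hat\mu$ is almost differentiable.

The $\ell_\nu$-penalized, or Subbotin, posterior mode is discontinuous for $\nu<1$. Sardy (2009, Theorem 1) considered estimators that add to $Y+g(Y)$, with $g$ almost differentiable, componentwise jumps of height $\kappa$ at $\pm\varphi$. With $\phi$ the standard Gaussian density, his result reads

$$\mathrm E_\mu\Delta=N+\mathrm E_\mu\operatorname{div}g(Y)+\kappa\sum_{n=1}^N\{\phi(\varphi-\mu_n)+\phi(\varphi+\mu_n)\}.\tag{3}$$

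He proposed, on heuristic grounds, to replace $\mu_n$ in the last term by its hard-thresholded estimate at level $\sqrt{2\log N}$. This can leave a bias of order $N$. Indeed, if all $\mu_n$ equal a fixed $a$, the proportion of nonzero thresholded values tends to zero, so that in the limit the average summand is evaluated at $0$ instead of $a$. Formula (3) also does not cover a general design or hyperparameters selected from the data. Sardy left the extension beyond the canonical model as an open problem.

Later work went in three directions:

- Tibshirani (2015), Hansen and Sokol (2014) and Mikkelsen and Hansen (2018) extended identities such as (3), the last to piecewise Lipschitz estimators. The correction term still depends on $\mu$. Deledalle, Peyré, and Fadili (2013) estimated it with error $o(N)$ for hard thresholding.
- Tian (2020), Oliveira, Lei, and Tibshirani (2024) and Liu, Panigrahi, and Soloff (2024) add noise to the data. This gives unbiased estimates of the risk at an inflated noise level, in the last two papers for an arbitrary estimator. For discontinuous estimators their variance bounds diverge as the inflation is removed.
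- Bellec and Zhang (2021) computed the mean squared error of SURE as an estimate of $L$ when $\hat\mu$ has a square integrable gradient. Fourdrinier and Wells (2012) review loss estimation, and Cai and Guo (2018) show its limits in sparse regression with random design.

### 1.2 Proposal

We drop all structural assumptions on $\hat\mu$ and keep only moment conditions. The estimator may include a search over models, a non-convex optimization, or the tuning of its own hyperparameters. We obtain three results.

First, $\Delta$ can be estimated with root mean squared error of order $r^{7/8}$, where $r$ measures the squared errors of $\hat\mu$ and of a pilot estimator (Theorem 1). The dimension $N$ does not appear. This matters for sparse sequences, whose loss can be smaller than any power of $N$. Second, when $r$ is constant over the parameter set and the pilot has light tails, $\mathrm{SURE}_T$ can also be made almost unbiased (Theorem 2). This replaces (3) by a formula in which every term is a statistic. Third, the exponent $7/8$ is optimal under our moment conditions (Theorem 3).

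Section 2 treats a general estimator, with accuracy in Section 2.1 and bias in Section 2.2. Section 3 specializes to sparse sequences and proves the lower bounds. Section 4 lists what remains open, and the appendices contain the longer proofs. All estimators and statistics are Borel functions, $\|\cdot\|$ is the Euclidean or operator norm, and $c$, $C$ are positive universal constants that may change from line to line.

## 2 Extension of SURE to measurable estimators

### 2.1 Accuracy

**Definition 1** *A function $r:\mathbb R^N\to[1,\infty]$ is an error scale for $\hat\mu$ if there is a map $\tilde\mu:\mathbb R^N\to\mathbb R^N$, called the pilot, such that for all $\mu$*

$$\mathrm E\|\hat\mu(\mu+Z)-\mu\|^4\le r(\mu)^2,\qquad \mathrm E\|\tilde\mu(\mu+\sqrt2Z)-\mu\|^4\le r(\mu)^2.\tag{4}$$

The first condition says that the loss is square integrable. The second says that $\mu$ can be estimated by some method when the noise variance is doubled. One may take $\tilde\mu=\hat\mu$, or any good estimator for the problem at hand. Setting $r=\infty$ outside a set restricts the parameter space.

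**Theorem 1** *Consider model (1) and an estimator $\hat\mu$ with error scale $r$. There is a statistic $T$ such that, for every $\mu$ with $r(\mu)<\infty$,*

$$\mathrm E_\mu(T-\Delta)^2\le 28\,r(\mu)^{7/4},\qquad \mathrm E_\mu(\mathrm{SURE}_T-L)^2\le 4N+224\,r(\mu)^{7/4}.$$

The same $T$ serves for all $\mu$, so it adapts to the unknown value of $r(\mu)$.

We prove the bound on average for every finitely supported prior and then remove the prior. Given such a prior, with $\mu$ independent of $Z$, write $\bar\mu(y)=\mathrm E(\mu\mid Y=y)$ and $\Sigma(y)=\operatorname{Cov}(\mu\mid Y=y)$. Differentiating Bayes' formula gives

$$\nabla_y\mathrm E\{h(\mu)\mid Y=y\}=\operatorname{Cov}\{h(\mu),\mu\mid Y=y\},\tag{5}$$

so $\Sigma$ is the Jacobian of $\bar\mu$. The main step is the following inequality, proved in Appendix A.

**Property 1** *Take a finitely supported prior on $\{r<\infty\}$ and let $b=\mathrm E\{r(\mu)^{1/2}\mid Y\}$. Then*

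$$\mathrm E\{b^{1/2}\operatorname{tr}(\Sigma^2)\}\le 11\,\mathrm E\,r(\mu)^{7/4}.$$

For constant $r$ this gives $\mathrm E\operatorname{tr}(\Sigma^2)\le11r^{3/2}$, whereas bounding $\Sigma$ by its trace gives only $r^2$. The quantity $\mathrm E\operatorname{tr}(\Sigma^2)$ is familiar as the rate of decrease of the Bayes risk with the signal-to-noise ratio (see Guo, Wu, Shamai, and Verdú 2011 for $N=1$). Gaussian integration by parts is a standard way to control such quantities on average over a range of ratios (Barbier 2021). Property 1 holds at a single ratio, and its weight $b^{1/2}$ is what yields adaptation.

To remove the prior we use a form of the minimax theorem of decision theory (Wald 1950), proved in Appendix B.

**Property 2** *For $i$ in an arbitrary index set, let $\mu_i\in\mathbb R^N$, $D_i\in L^2(\mathrm P_{\mu_i})$ and $B_i\in\mathbb R$. Suppose that for every finitely supported probability $(\pi_i)$ some $T\in\bigcap_iL^2(\mathrm P_{\mu_i})$ satisfies $\sum_i\pi_i\mathrm E_{\mu_i}(T-D_i)^2\le\sum_i\pi_iB_i$. Then one statistic $T$ satisfies $\mathrm E_{\mu_i}(T-D_i)^2\le B_i$ for all $i$.*

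Proof of Theorem 1: fix a finitely supported prior $\pi$ on $\{r<\infty\}$. Put $A=\mathrm E\,r(\mu)^{7/4}$, $\gamma=\hat\mu-\bar\mu$ and

$$T_\pi=(Y-\bar\mu)^{\rm T}\gamma+\operatorname{tr}\Sigma.$$

Since $\bar\mu$ and $\Sigma$ are bounded, $T_\pi$ is square integrable under every $\mathrm P_\mu$ with $r(\mu)<\infty$. We have

$$\Delta-T_\pi=(\bar\mu-\mu)^{\rm T}\gamma+\{Z^{\rm T}(\bar\mu-\mu)-\operatorname{tr}\Sigma\},\tag{6}$$

and both terms have conditional mean zero given $Y$.

The first term has second moment $\mathrm E(\gamma^{\rm T}\Sigma\gamma)$. Write $L^{1/2}=(L^2r^{-1/4})^{1/4}(r^{1/2})^{1/8}$. The conditional Jensen and Hölder inequalities give

$$\|\gamma\|^4\le\{\mathrm E(L^{1/2}\mid Y)\}^4\le\mathrm E(L^2r^{-1/4}\mid Y)\,b^{1/2}.$$

Hence $\mathrm E(\|\gamma\|^4b^{-1/2})\le A$ by (4). By the Cauchy–Schwarz inequality and Property 1,

$$\mathrm E(\gamma^{\rm T}\Sigma\gamma)\le\{\mathrm E(\|\gamma\|^4b^{-1/2})\}^{1/2}[\mathrm E\{b^{1/2}\operatorname{tr}(\Sigma^2)\}]^{1/2}\le\sqrt{11}\,A.$$

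For the second term we use the second order Stein formula (Bellec and Zhang 2021, Theorem 2.1): for Lipschitz $f:\mathbb R^N\to\mathbb R^N$,

$$\mathrm E\{Z^{\rm T}f(Z)-\operatorname{div}f(Z)\}^2=\mathrm E\|f(Z)\|^2+\mathrm E\operatorname{tr}\{(\nabla f(Z))^2\}.$$

Apply it given $\mu$ to $f(z)=\bar\mu(\mu+z)-\mu$. The second moment is $\mathrm E\|\bar\mu-\mu\|^2+\mathrm E\operatorname{tr}(\Sigma^2)$. This is at most $12A$, because $\mathrm E\|\bar\mu-\mu\|^2\le\mathrm EL\le A$ and $b\ge1$. Therefore

$$\mathrm E(\Delta-T_\pi)^2\le(11^{1/4}+12^{1/2})^2A\le28A.\tag{7}$$

Property 2, with $D_\mu(y)=(y-\mu)^{\rm T}\{\hat\mu(y)-\mu\}$, gives the first claim. The second follows from (2) and $\operatorname{Var}\|Z\|^2=2N$. □

### 2.2 Bias

Exact unbiasedness over $\mathbb R^N$ is already impossible for (3) when $\kappa>0$. An unbiased estimate of the jump term would give an absolutely continuous signed measure with the same Laplace transform as a nonzero measure carried by the hyperplanes $y_n=\pm\varphi$. The bias can nevertheless be made smaller than any power of $1/r$, at no cost in the order of accuracy.

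**Theorem 2** *Let $\Theta\subset\mathbb R^N$ and let $r\ge1$ be a constant. Suppose that, for all $\mu\in\Theta$, (4) holds and*

$$\mathrm P\{\|\tilde\mu(\mu+\sqrt2Z)-\mu\|^2>r\}\le\exp(-r^{1/10}).\tag{8}$$

*Then there is a statistic $T$ such that, for all $\mu\in\Theta$,*

$$\mathrm E_\mu(T-\Delta)^2\le Cr^{7/4},\qquad \big|\mathrm E_\mu\mathrm{SURE}_T-\mathrm E_\mu L\big|\le C\exp(-r^{1/10}/5).$$

Condition (8) concerns the pilot only. The proof uses a Bernstein-type inequality for posterior means, established in Appendix C.

**Property 3** *Assume the conditions of Theorem 2 and let $k=\lfloor r^{1/10}\rfloor$. Let $(\mu,w)$ be independent of $Z$ and finitely supported in $\Theta\times\{-M,M\}$, and put $f(y)=\mathrm E(w\mid Y=y)$. Then, for a universal constant $C_1$,*

$$\mathrm E\|\nabla f(Y)\|^2\le C_1r^{3/4}\{\mathrm Ef(Y)^2+M^2e^{-k/2}\}.$$

Proof of Theorem 2: take $M=r^{7/8}e^{k/4}$ and a prior on $(\mu,w)$ as in Property 3. Define $T_\pi$ and $\gamma$ from the marginal law of $\mu$, and let $T=T_\pi-f(Y)/2$. Since $T_\pi=\mathrm E(\Delta\mid Y)$,

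$$\mathrm E\{(T-\Delta)^2+w(T-\Delta)\}=\mathrm E(T_\pi-\Delta)^2+\mathrm E\{w(T_\pi-\Delta)\}-\tfrac14\mathrm Ef^2.\tag{9}$$

By Stein's lemma the second term of (6) has mean zero given $(\mu,w)$. As in (5), $\nabla f=\operatorname{Cov}(w,\mu\mid Y)$, so $\mathrm E\{w(T_\pi-\Delta)\}=\mathrm E(\gamma^{\rm T}\nabla f)$. Moreover $\mathrm E\|\gamma\|^2\le\mathrm EL\le r$. Property 3 then gives

$$\mathrm E(\gamma^{\rm T}\nabla f)\le\{C_1r^{7/4}(\mathrm Ef^2+r^{7/4})\}^{1/2}\le C_1r^{7/4}+\tfrac14(\mathrm Ef^2+r^{7/4}).$$

With (7), this shows that (9) is at most $B=(29+C_1)r^{7/4}$.

Apply Property 2 with index $(\mu,w)$, target $\Delta-w/2$ and bound $B+M^2/4$. It yields one statistic $T$ with

$$\mathrm E_\mu(T-\Delta)^2+M\,|\mathrm E_\mu(T-\Delta)|\le B\qquad\text{for all }\mu\in\Theta.$$

By (2), the bias of $\mathrm{SURE}_T$ is at most $2B/M\le Cr^{7/8}e^{-k/4}\le C\exp(-r^{1/10}/5)$. □

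As an example, take the Subbotin posterior mode in the canonical model. Let $\lambda$ and $\nu\in[0,1]$ be selected from the data in any way that keeps the threshold below a constant $\varphi$. Then $|\hat\mu_n-Y_n|\le\varphi$, and Theorem 2 applies on $\Theta=\mathbb R^N$ with $\tilde\mu(y)=y$ and $r=C(1+\varphi^2)N$. The bias is at most $C\exp(-N^{1/10}/5)$, with the effect of the selection included. The plug-in version of (3) can have a bias of order $N$ even for fixed $(\lambda,\nu)$.

## 3 Sparse sequence estimation

### 3.1 Regression with an arbitrary design

Let $X$ be any $N\times P$ matrix. Put $\operatorname{pen}(k)=k\log(eP/k)$, with $\operatorname{pen}(0)=0$, and

$$\rho_X(\mu)=\min_\alpha\{\|X\alpha-\mu\|^2+\operatorname{pen}(\|\alpha\|_0)\}.$$

As pilot we take $\tilde\mu(y)=X\tilde\alpha$, where $\tilde\alpha$ minimizes $\|y-X\alpha\|^2+64\operatorname{pen}(\|\alpha\|_0)$, with ties between supports broken in a fixed order. The next bound is a standard model selection result (Birgé and Massart 2001). Appendix D proves the version we need.

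**Property 4** *There is a random variable $U\ge0$ with $\mathrm Ee^{U/4}\le3$ such that, for all $\mu$ and $0\le\sigma\le\sqrt2$,*

$$\|\tilde\mu(\mu+\sigma Z)-\mu\|^2\le256\rho_X(\mu)+16U.$$

**Corollary 1** *Let $X$ and $\hat\mu$ be arbitrary.*

*(a) There is a statistic $T$ such that, whenever $\mathrm E_\mu L^2<\infty$,*

$$\mathrm E_\mu(T-\Delta)^2\le C\{1+\rho_X(\mu)+(\mathrm E_\mu L^2)^{1/2}\}^{7/4}.$$

*(b) Let $1\le s\le P$, $\rho=\operatorname{pen}(s)$ and $K\ge1$. Suppose that $\mathrm E_\mu L^2\le K\rho^2$ on $\Theta_s=\{X\alpha:\|\alpha\|_0\le s\}$. Then there is a statistic $T$ such that, on $\Theta_s$,*

$$\mathrm E_\mu(T-\Delta)^2\le CK^{7/8}\rho^{7/4},\qquad|\mathrm E_\mu\mathrm{SURE}_T-\mathrm E_\mu L|\le C\exp(-\rho^{1/10}/5).$$

Proof: we have $\mathrm EU^2\le32\,\mathrm Ee^{U/4}\le96$, so $r(\mu)=160+256\rho_X(\mu)+(\mathrm E_\mu L^2)^{1/2}$ is an error scale. Theorem 1 gives (a). For (b) take $r=\rho\max(512,\sqrt K)$. Then (4) holds on $\Theta_s$, and the probability in (8) is at most $3e^{-r/128}\le\exp(-r^{1/10})$. Theorem 2 applies. □

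Part (a) requires no knowledge of the sparsity and no correct linear model. It covers $\ell_\nu$-penalized least squares for every design and every measurable choice of $(\lambda,\nu)$, since then $\|Y-\hat\mu\|\le\|Y\|$ and $\mathrm E_\mu L^2$ is finite.

These estimates can be used for selection. Suppose that $J$ estimators share the error scale $r$, and let $\hat\jmath$ minimize their risk estimates from Theorem 1. By (2), $L_{\hat\jmath}\le\min_jL_j+4\max_j|T_j-\Delta_j|$, and therefore

$$\mathrm E_\mu L_{\hat\jmath}\le\mathrm E_\mu\min_jL_j+4\sqrt{28J}\;r(\mu)^{7/8}.$$

### 3.2 The optimal rate

Consider now the canonical model $X=I_N$, so that $\rho=s\log(eN/s)$ and $\Theta_s$ is the set of $s$-sparse sequences. Let $\mathcal C_K$ be the class of estimators with $\sup_{\mu\in\Theta_s}\mathrm E_\mu L^2\le K\rho^2$.

**Theorem 3** *There are universal constants $K_0$, $\rho_0$ and $c>0$ such that, for all $K\ge K_0$ and all $1\le s\le N$ with $\rho\ge\rho_0$,*

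$$c\rho^{7/4}\le\sup_{\hat\mu\in\mathcal C_K}\ \inf_T\ \sup_{\mu\in\Theta_s}\mathrm E_\mu(T-\Delta)^2\le28K^{7/8}\rho^{7/4}.$$

*The lower bound also holds with $L$ in place of $\Delta$.*

Thus the exponent in Theorems 1 and 2 cannot be lowered. Since the term $4N$ in Theorem 1 is of order at most $\rho^{7/4}$ when $\rho\ge N^{4/7}$, the rate $\rho^{7/4}$ is also exact for the loss in that range, which includes $s=N$.

The least favorable prior is a random code operated near the capacity of the channel. There the Bayes risk is known to change abruptly (Merhav, Guo, and Shamai 2010), over a window governed by the fluctuations of the information density (Polyanskiy, Poor, and Verdú 2010). We need the posterior to hesitate between two distant explanations of the data, on a set that is rare under every sparse mean.

**Property 5** *For $\rho\ge\rho_0$ there are a finitely supported prior on $\Theta_s$ and a Borel set $\mathcal E\subset\mathbb R^N$ such that*

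$$\inf_{y\in\mathcal E}\|\Sigma(y)\|\ge c\rho,\qquad \mathrm P(Y\in\mathcal E)\ge c\rho^{-1/2},\qquad\sup_{\mu\in\Theta_s}\mathrm P_\mu(Y\in\mathcal E)\le C\rho^{-1/2},$$

*where $\mathrm P$ is the marginal law under the prior.*

The construction is in Appendix E.

Proof of Theorem 3: by Property 4 the pilot satisfies (4) on $\Theta_s$ with $r=416\rho$. For $K_0\ge416^2$ the upper bound is then Theorem 1 with $r=\sqrt K\rho$.

For the lower bound, take the prior of Property 5 and a Borel unit eigenvector $u(y)$ for the largest eigenvalue of $\Sigma(y)$. Define

$$\hat\mu_\pm=\tilde\mu(Y)\pm\rho^{5/8}u(Y)1_{\mathcal E}(Y).$$

On $\Theta_s$,

$$\mathrm E_\mu L_\pm^2\le8(416\rho)^2+8\rho^{5/2}\mathrm P_\mu(Y\in\mathcal E)\le C\rho^2,$$

so both estimators belong to $\mathcal C_{K_0}$ for a universal $K_0$. Since $\Delta_+-\Delta_-=2\rho^{5/8}1_{\mathcal E}u^{\rm T}(Y-\mu)$,

$$\operatorname{Var}(\Delta_+\mid Y)+\operatorname{Var}(\Delta_-\mid Y)\ge\tfrac12\operatorname{Var}(\Delta_+-\Delta_-\mid Y)=2\rho^{5/4}1_{\mathcal E}\|\Sigma\|.$$

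The right-hand side has expectation at least $c\rho^{7/4}$. For one of the two signs, the Bayes risk of every statistic is therefore at least $c\rho^{7/4}$, and so is its maximum risk. The same argument applies to $L_+-L_-=4\rho^{5/8}1_{\mathcal E}u^{\rm T}(\tilde\mu-\mu)$. □

The estimators $\hat\mu_\pm$ have a large loss on a rare event. Excluding such estimators does not restore the mean squared error $O(N)$ that SURE has for 1-Lipschitz estimators with residual $O(\sqrt N)$ (Bellec and Zhang 2021, Theorem 3.1).

**Proposition 1** *For all large $N$ there is an estimator with $\|\hat\mu(y)-y\|=\sqrt N$ for every $y$ such that $\inf_T\sup_{\mu\in\mathbb R^N}\mathrm E_\mu(T-L)^2\ge cN^{5/3}$.*

Proof: let $d=\lfloor N^{2/3}\rfloor$. Apply Property 5 in dimension $d$ with sparsity $d$, so that $\rho=d$. Use independent copies of this prior on $\lfloor N/d\rfloor\ge\sqrt d/2$ blocks, and set the remaining means to zero. Then $\Sigma$ is block diagonal and

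$$\mathrm P(\|\Sigma\|\ge cd)\ge1-(1-cd^{-1/2})^{\sqrt d/2}\ge1-e^{-c/2}.$$

For $\hat\mu_\pm=Y\pm\sqrt Nu(Y)$ we have $\operatorname{Var}(L_+-L_-\mid Y)=16N\|\Sigma\|$. We conclude as in Theorem 3. □

## 4 Conclusion

With Gaussian noise of known variance, moment conditions suffice to estimate the realized degrees of freedom of any estimator. The accuracy depends on the error scale and not on the dimension, and its worst-case exponent is $7/4$ in mean square. A particular estimator may of course allow a better rate.

Three questions remain. Our statistics come from a compactness argument, and a computable version would be needed in practice. For estimators with $\|\hat\mu-Y\|=O(\sqrt N)$, Theorem 1 and Proposition 1 place the worst-case exponent between $5/3$ and $7/4$, and we do not know its value. Finally, we do not claim that the exponent $1/10$ in the bias is optimal, and Theorem 2, unlike Theorem 1, uses a fixed error scale.

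## A Posterior covariance inequality

We split the data by adding noise, as in Tian (2020). Let $Z'$ be an independent copy of $Z$, and set

$$W=Y+Z',\qquad\xi=(Z-Z')/\sqrt2,\qquad v=\mu-\tilde\mu(W).$$

Then $\xi\sim\mathrm N(0,I_N)$ is independent of $(\mu,W)$, and

$$Y=(\mu+W)/2+\xi/\sqrt2,\qquad\mathrm E(\|v\|^4\mid\mu)\le r(\mu)^2.\tag{10}$$

Since $Z'$ is independent of $(\mu,Y)$, the law of $\mu$ given $(Y,W)$ is its law given $Y$.

Let $V=(r(\mu)^{1/2},v)\in\mathbb R^{1+N}$ and

$$\bar V=\mathrm E(V\mid Y,W)=\big(b(Y),\ \bar\mu(Y)-\tilde\mu(W)\big).$$

By (5), the Jacobian of $\bar V$ in $Y$ for fixed $W$ is $\Gamma=\operatorname{Cov}(V,\mu\mid Y,W)$. Its last $N$ rows form $\Sigma$.

The function $\Psi(x)=\|x\|^{5/2}$ has Hessian $H(x)\succeq\frac52\|x\|^{1/2}I$, and $\|\bar V\|\ge b\ge1$. Define

$$F=\Psi(\bar V)+\nabla\Psi(\bar V)^{\rm T}(V-\bar V)=\tfrac52\|\bar V\|^{1/2}\bar V^{\rm T}V-\tfrac32\|\bar V\|^{5/2}.$$

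For fixed $(\mu,W)$, this is a smooth bounded function of $Y$ with bounded gradient. Its derivative along $v$ is $(V-\bar V)^{\rm T}H(\bar V)\Gamma v$. Integrating by parts in $\xi$, using (10), gives

$$\sqrt2\,\mathrm E\{(\xi^{\rm T}v)F\}=\mathrm E\{(V-\bar V)^{\rm T}H(\bar V)\Gamma v\}.$$

Both sides are integrable, because $V-\bar V$ and $\Gamma$ are bounded and $v$ has a fourth moment. Since $\mathrm E\{v(V-\bar V)^{\rm T}\mid Y,W\}=\Gamma^{\rm T}$, the right-hand side equals

$$\mathrm E\operatorname{tr}\{H(\bar V)\Gamma\Gamma^{\rm T}\}\ge\tfrac52\mathrm E\{b^{1/2}\operatorname{tr}(\Sigma^2)\}.$$

For the left-hand side, let $q=(\mathrm E\|V\|^{7/2})^{2/7}$. In $L^{7/2}$, the norm of $\|\bar V\|$ is at most $q$ and the norm of $\xi^{\rm T}v$ is at most $3^{1/4}q$. Also

$$|F|\le\tfrac52\|\bar V\|^{3/2}\|V\|+\tfrac32\|\bar V\|^{5/2}.$$

Hölder's inequality therefore gives $\mathrm E|(\xi^{\rm T}v)F|\le4\cdot3^{1/4}q^{7/2}$. Finally $\mathrm E(\|V\|^4\mid\mu)\le\{2r(\mu)\}^2$, so $q^{7/2}\le2^{7/4}\mathrm E\,r(\mu)^{7/4}$. Property 1 follows from $\frac25\sqrt2\cdot4\cdot3^{1/4}\cdot2^{7/4}<11$. □

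## B Minimax argument

Take $\epsilon>0$ and a finite set of indices. Consider the vectors $x$ for which some $T\in\bigcap_iL^2(\mathrm P_{\mu_i})$ satisfies $x_i\ge\mathrm E_{\mu_i}(T-D_i)^2-B_i$ for each index in the set. They form a nonempty convex set. If it were disjoint from $\{x:\max_ix_i<\epsilon\}$, a separating hyperplane would give a probability vector $\pi$ with $\sum_i\pi_ix_i\ge\epsilon$ on it. This contradicts the assumption.

Fix an index $0$. We have just shown that the sets

$$\mathcal K_{i,\epsilon}=\{T\in L^2(\mathrm P_{\mu_0}):\mathrm E_{\mu_i}(T-D_i)^2\le B_i+\epsilon\}$$

have the finite intersection property. They are convex. They are closed by Fatou's lemma along almost everywhere convergent subsequences, since all $\mathrm P_\mu$ have the same null sets. Hence they are weakly closed. The set $\mathcal K_{0,1}$ is bounded, so it is weakly compact. The intersection of all the sets is therefore nonempty, which proves Property 2. □

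## C Gradient of a posterior mean

We keep the notation of Appendix A. Now $\xi$ is independent of $(\mu,w,W)$, and the law of $(\mu,w)$ given $(Y,W)$ is its law given $Y$. Put

$$G=2wf(Y)-f(Y)^2,\qquad\mathcal A=\{\|v\|^2\le r\},\qquad S=\mathrm Ef(Y)^2+M^2e^{-k/2}.$$

Then $|G|\le3M^2$, and $\mathrm P(\mathcal A^c)\le e^{-k}$ by (8). For complex $h$ define

$$\Lambda_h=\exp(-\sqrt2\,h\,\xi^{\rm T}v-h^2\|v\|^2),\qquad D(h)=\mathrm E(1_{\mathcal A}G\Lambda_h).$$

The function $D$ is entire, with $|D(h)|\le3M^2e^{|h|^2r}$. For real $h$, $\Lambda_h$ is the likelihood ratio of $Y-hv$ with respect to $Y$, given $(\mu,w,W)$.

*Derivative at zero.* Integration by parts and $\mathrm E\{(w-f)v\mid Y,W\}=\nabla f$ give

$$\sqrt2\,\mathrm E(G\,\xi^{\rm T}v)=2\mathrm E\{(w-f)v^{\rm T}\nabla f\}=2\mathrm E\|\nabla f\|^2.$$

We have $D'(0)=-\sqrt2\,\mathrm E(1_{\mathcal A}G\,\xi^{\rm T}v)$. By Hölder's inequality, $\mathrm E(1_{\mathcal A^c}|\xi^{\rm T}v|)\le\mathrm E(1_{\mathcal A^c}\|v\|)\le\sqrt r\,e^{-3k/4}$. Hence

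$$2\mathrm E\|\nabla f\|^2\le|D'(0)|+C\sqrt r\,S.\tag{11}$$

*Bound on a real interval.* Let $0\le h\le h_0=1/(8\sqrt{rk})$. A shift by $-hv$ can be simulated without knowing $\mu$. With $t=1-2h$, $y_0=\{W+\tilde\mu(W)\}/2$ and an independent $\zeta\sim\mathrm N(0,I_N)$, put

$$Y_h=y_0+t(Y-y_0)+\{(1-t^2)/2\}^{1/2}\zeta.$$

By (10), $Y-y_0=v/2+\xi/\sqrt2$. So $Y_h$ and $Y-hv$ have the same law given $(\mu,w,W)$. As $Y_h$ is a function of $(Y,W,\zeta)$,

$$\mathrm E(G\Lambda_h)=\mathrm E\{2wf(Y_h)-f(Y_h)^2\}=\mathrm E\{2f(Y)f(Y_h)-f(Y_h)^2\}.$$

In absolute value this is at most $\mathrm Ef(Y)^2+2\mathrm Ef(Y_h)^2$.

To bound $\mathrm Ef(Y_h)^2=\mathrm E\{f(Y)^2\Lambda_h\}$, note that $\mathrm E(1_{\mathcal A^c}\Lambda_h)=\mathrm P(\mathcal A^c)\le e^{-k}$ and

$$\mathrm E(1_{\mathcal A}\Lambda_h1_{\{\Lambda_h>e\}})\le e^{-k}\mathrm E(1_{\mathcal A}\Lambda_h^{k+1})\le e^{-k+k(k+1)h^2r}\le e^{-k/2}.$$

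Thus $\mathrm Ef(Y_h)^2\le e\,\mathrm Ef(Y)^2+2M^2e^{-k/2}$. Since $|D(h)-\mathrm E(G\Lambda_h)|\le3M^2e^{-k}$, we obtain $|D|\le CS$ on $[0,h_0]$.

*Polynomial approximation.* Let $p$ be the Taylor polynomial of $D$ of degree $k$ at zero. Cauchy's estimate on the circle $|h|=\sqrt{k/r}$ shows that, on $[0,h_0]$,

$$|D-p|\le3M^2e^k\sum_{j>k}8^{-j}\le M^2e^{-k}.$$

So $|p|\le CS$ on this interval. Markov's inequality for polynomials of degree $k$ (Borwein and Erdélyi 1995) states that $|p'(0)|\le2k^2h_0^{-1}\max_{[0,h_0]}|p|$. Therefore

$$|D'(0)|\le C\sqrt r\,k^{5/2}S\le Cr^{3/4}S.$$

With (11) this proves Property 3. □

## D The pilot estimator

For $S\subset\{1,\dots,P\}$ let $\Pi_S$ project on the span of the corresponding columns of $X$. Put

$$U=\max_S\{\|\Pi_SZ\|^2-8\operatorname{pen}(|S|)\}\ge0.$$

Since $\binom Pk\le e^{\operatorname{pen}(k)}$ and $\operatorname{pen}(k)\ge k$,

$$\mathrm Ee^{U/4}\le\sum_k\binom Pk2^{k/2}e^{-2\operatorname{pen}(k)}\le\sum_k(\sqrt2/e)^k\le3.$$

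Fix $\alpha$ and let $k=\|\alpha\|_0$, $\tilde k=\|\tilde\alpha\|_0$ and $\delta=X(\tilde\alpha-\alpha)$. By the definition of $\tilde\alpha$,

$$\|X\tilde\alpha-\mu\|^2\le\|X\alpha-\mu\|^2+2\sigma Z^{\rm T}\delta+64\{\operatorname{pen}(k)-\operatorname{pen}(\tilde k)\}.$$

Let $S$ be the union of the two supports. The function $\operatorname{pen}$ is increasing and subadditive on $[0,P]$, so

$$2\sigma Z^{\rm T}\delta\le8\|\Pi_SZ\|^2+\tfrac14\|\delta\|^2\le8U+64\{\operatorname{pen}(k)+\operatorname{pen}(\tilde k)\}+\tfrac12\|X\tilde\alpha-\mu\|^2+\tfrac12\|X\alpha-\mu\|^2.$$

Hence $\|X\tilde\alpha-\mu\|^2\le3\|X\alpha-\mu\|^2+256\operatorname{pen}(k)+16U$. Minimizing over $\alpha$ proves Property 4. □

## E The least favorable prior

We use two Gaussian inequalities (Boucheron, Lugosi, and Massart 2013). If $F$ is $\beta$-Lipschitz, then $\operatorname{Var}F(Z)\le\beta^2$ and $\mathrm P\{F(Z)-\mathrm EF(Z)\ge t\}\le\exp\{-t^2/(2\beta^2)\}$ for $t>0$.

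We also use two formulas for a Poisson process $\mathcal P$ with finite intensity $\eta$ and $F\ge0$ (Last and Penrose 2017):

$$\mathbb E\sum_{x\in\mathcal P}F(x,\mathcal P\setminus\{x\})=\int\mathbb EF(x,\mathcal P)\,\eta(dx),\qquad\mathbb E\exp\Big\{\sum_{x\in\mathcal P}F(x)\Big\}=\exp\int(e^F-1)\,d\eta.$$

The first is Mecke's formula and the second is Campbell's.

*A base prior.* Let $m=\lfloor N/s\rfloor$, $\ell=\log(em)$, $a=10^{-4}\sqrt\ell$ and $R=sa^2$. Since $s\ell\le\rho\le2s\ell$, the numbers $R$ and $\rho$ are comparable up to universal constants, and we may assume that $R$ is large.

Split the first $sm$ coordinates into $s$ blocks of length $m$. Under $\pi_0$, independently in each block, one uniformly chosen coordinate equals $\pm a$ with a random sign, and all other coordinates vanish. Every $\theta$ in the support of $\pi_0$ is $s$-sparse with $\|\theta\|^2=R$. Define

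$$\psi(y)=\log\int e^{\theta^{\rm T}y}\pi_0(d\theta),\qquad\bar\psi(\mu)=\mathrm E\psi(\mu+Z),\qquad\iota(\theta,y)=\theta^{\rm T}y-\psi(y).$$

The posterior mean under $\pi_0$ is $\nabla\psi$, and $e^{\iota(\theta,y)}$ is the ratio of the $\mathrm N(\theta,I_N)$ density to the marginal density under $\pi_0$. In particular $\int e^{\iota(\theta,y)}\pi_0(d\theta)=1$. The function $\iota(\theta,\cdot)$ is concave and $2\sqrt R$-Lipschitz.

We have $\psi=\sum_B\psi_B$ over the blocks, with

$$\psi_B(y)=\log\Big\{m^{-1}\sum_{n\in B}\cosh(ay_n)\Big\},\qquad\operatorname{tr}\nabla^2\psi_B=a^2-\|\nabla\psi_B\|^2\ge0.$$

Also $\|\nabla\psi_B\|^2\le a^2m^{-2}\sum_{n\in B}\sinh^2(ay_n)$. If the restriction $\mu_B$ satisfies $\|\mu_B\|\le74\sqrt\ell$ and $0\le t\le1$, it follows that

$$\mathrm E\|\nabla\psi_B(\mu+\sqrt tZ)\|^2\le\frac{a^2}{2m}\big(e^{2a^2+2a\|\mu_B\|}-1\big)\le\frac{a^2}{2m}\big(e^{0.015\ell}-1\big)\le\frac{a^2}{32}.\tag{12}$$

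The last step uses $e^{0.015\ell}-1\le0.015e^\ell=0.015\,em$.

Let $\Theta^0=\{\mu\in\Theta_s:\|\mu\|\le37\sqrt\rho\}$. For $\mu\in\Theta^0$, at least half of the blocks satisfy $\|\mu_B\|\le74\sqrt\ell$. The heat equation and (12) then give

$$\bar\psi(\mu)-\psi(\mu)=\tfrac12\int_0^1\mathrm E\operatorname{tr}\nabla^2\psi(\mu+\sqrt tZ)\,dt\ge R/5.\tag{13}$$

With $\tilde\mu$ the pilot of Section 3.1, put

$$\mathcal G=\{y:\|\tilde\mu(y)\|\le19\sqrt\rho,\ \|\nabla\psi(y)\|\le\sqrt R/2\}.$$

By Property 4, $\mathrm P_\mu(\|\tilde\mu-\mu\|>18\sqrt\rho)\le3e^{-\rho}$ on $\Theta_s$. Hence

$$\mathrm P_\mu(\mathcal G)\le3e^{-\rho}\qquad\text{for }\mu\in\Theta_s\setminus\Theta^0.\tag{14}$$

For $\theta$ in the support of $\pi_0$, (12) applies to every block, so $\mathrm P_\theta(\mathcal G^c)\le1/8+3e^{-\rho}$. By symmetry $I=\mathrm E_\theta\,\iota(\theta,Y)$ does not depend on $\theta$. It is a Kullback–Leibler divergence, so $I\ge0$. Since $\operatorname{Var}_\theta\iota(\theta,Y)\le4R$, Chebyshev's inequality gives

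$$\mathrm P_\theta\{Y\in\mathcal G,\ |\iota(\theta,Y)-I|\le4\sqrt R\}\ge1/2.\tag{15}$$

*A random code.* Let $\mathcal J=[\tau_-,\tau_+]=[I-4\sqrt R-1,\ I+4\sqrt R]$. Let $\{(\theta_j,\tau_j)\}$ be a Poisson process with intensity

$$\eta(d\theta,d\tau)=|\mathcal J|^{-1}\pi_0(d\theta)\,e^\tau1_{\mathcal J}(\tau)\,d\tau.$$

Write $\mathbb P$ and $\mathbb E$ for its law and expectation. Define

$$\Pi=\pi_0+\sum_je^{-\tau_j}\delta_{\theta_j},\qquad\mathcal E_{\theta,\tau}=\{y\in\mathcal G:0\le\iota(\theta,y)-\tau\le1\},\qquad\mathcal E_0=\bigcup_j\mathcal E_{\theta_j,\tau_j}.$$

The total mass $|\Pi|$ has mean $2$ and variance at most $e^{-\tau_-}\le e^{4\sqrt R+1}$. Our prior is $\Pi/|\Pi|$, and our set is $\mathcal E=\mathcal E_0\cap\{\|\Sigma\|\ge R/144\}$.

*The set is not too rare.* The posterior is a mixture. The component coming from $\pi_0$ has weight proportional to $1$ and mean $\nabla\psi(y)$. The point $\theta_j$ has weight proportional to $w_j(y)=e^{\iota(\theta_j,y)-\tau_j}$.

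Suppose that $y\in\mathcal E_{\theta_j,\tau_j}$ and $\sum_{i\ne j}w_i(y)\le2$. Then $w_j\ge1$ and the total weight is below $6$, so both components have posterior probability at least $1/6$. Their means are at distance at least $\sqrt R/2$. The covariance between components then gives $\|\Sigma(y)\|\ge R/144$, so $y\in\mathcal E$.

For every $y$ we have $\mathbb E\sum_iw_i(y)=1$, so $\mathbb P\{\sum_iw_i(y)\le2\}\ge1/2$. Let $Q=\int\mathrm P_\mu(\mathcal E)\,\Pi(d\mu)$. Mecke's formula and (15) give

$$\mathbb EQ\ge\frac1{2|\mathcal J|}\int\!\!\int_{\mathcal J}\mathrm P_\theta(\mathcal E_{\theta,\tau})\,d\tau\,\pi_0(d\theta)\ge\frac1{4|\mathcal J|}\ge\frac1{36\sqrt R}.\tag{16}$$

*The set is rare under every sparse mean.* Put $x_\mu(\theta,\tau)=\mathrm P_\mu(\mathcal E_{\theta,\tau})$. We claim that, for all $\mu$,

$$x_\mu(\theta,\tau)\le R^{-1/2},\qquad\int x_\mu\,d\eta\le R^{-1/2}.\tag{17}$$

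On a line parallel to $\theta$, the concave function $\iota(\theta,\cdot)$ has slope at least $\sqrt R/2$ at every point of $\mathcal G$. The line therefore meets $\mathcal E_{\theta,\tau}$ within an interval of length $2/\sqrt R$, which gives the first bound. The second holds because, for every $y$,

$$\eta\{(\theta,\tau):y\in\mathcal E_{\theta,\tau}\}\le|\mathcal J|^{-1}\int e^{\iota(\theta,y)}\pi_0(d\theta)=|\mathcal J|^{-1}.$$

For $\mu\in\Theta^0$ and $t>0$, let $\mathcal H_\mu(t)$ be the set of $\theta$ in the support of $\pi_0$ with $\theta^{\rm T}\mu-\bar\psi(\mu)\ge\tau_--tR$. Call a point $(\theta,\tau)$ heavy for $\mu$ if $\theta\in\mathcal H_\mu(1/20)$, and light otherwise. The set $\Theta^0$ is a union of at most $e^\rho$ balls of dimension $s$. It therefore contains an $\epsilon$-net with at most $e^\rho(1+74\sqrt\rho/\epsilon)^s$ points.

For the heavy points, Chernoff's bound and (13) give

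$$\eta\{\mathcal H_\mu(1/10)\times\mathcal J\}\le\exp\{\tau_++\psi(\mu)-\bar\psi(\mu)-\tau_-+R/10\}\le e^{|\mathcal J|-R/10}\le e^{-R/20}.$$

So this set contains at least $n$ points of the process with probability at most $e^{-nR/20}$. The map $\mu\mapsto\theta^{\rm T}\mu-\bar\psi(\mu)$ is $2\sqrt R$-Lipschitz, so $\mathcal H_\mu(1/20)\subset\mathcal H_{\mu'}(1/10)$ when $\|\mu-\mu'\|\le\sqrt R/40$. A net of this mesh has at most $e^{CR}$ points. Hence there is a universal integer $n_0$ such that, with probability at least $1-e^{-R}$, no $\mu\in\Theta^0$ has more than $n_0$ heavy points.

For a light point, $\mathrm E_\mu\iota(\theta,Y)<\tau_--R/20$. Gaussian concentration then gives $x_\mu\le x_0=e^{-R/3200}$. Apply Campbell's formula to $x_\mu/x_0$ on the light points. Using $e^z-1\le2z$ on $[0,1]$ and (17), we get

$$\mathbb P\Big\{\sum_{j\text{ light}}x_\mu(\theta_j,\tau_j)>3R^{-1/2}\Big\}\le\exp(-R^{-1/2}e^{R/3200}).$$

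A net of mesh $R^{-1/2}$ has at most $e^{CR\log R}$ points. So, with probability at least $1-e^{-R}$, the sum over the light points is at most $3R^{-1/2}$ at every point of this net.

Let $\mathcal B$ be the intersection of these two events. On $\mathcal B$, (17) gives $\mathrm P_\mu(\mathcal E_0)\le(n_0+3)R^{-1/2}$ at every point of the finer net. Since $|\mathrm P_\mu(\mathcal E_0)-\mathrm P_{\mu'}(\mathcal E_0)|\le\|\mu-\mu'\|$, and by (14),

$$\sup_{\mu\in\Theta_s}\mathrm P_\mu(\mathcal E)\le(n_0+4)R^{-1/2}\qquad\text{on }\mathcal B.$$

*Choice of the code.* We have $Q\le|\Pi|$ and $\mathbb P(\mathcal B^c)\le2e^{-R}$. For large $R$, the Cauchy–Schwarz inequality gives

$$\mathbb E(Q1_{\mathcal B^c})\le\{2e^{-R}(4+e^{4\sqrt R+1})\}^{1/2}\le1/(72\sqrt R).$$

With (16), $\mathbb E(Q1_{\mathcal B})\ge1/(72\sqrt R)=\mathbb E|\Pi|/(144\sqrt R)$. Some realization in $\mathcal B$ therefore has $Q/|\Pi|\ge1/(144\sqrt R)$. The ratio $Q/|\Pi|$ is the marginal probability of $\mathcal E$, so this realization satisfies the three claims of Property 5. □
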